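# A Short Proof of the Regret Bounds for Minimax Policy Learning with Two-Stage Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return from an intervention depends on both engagement and a later action, the value of a policy is generally only partially identified. A recent paper (MA26) bounds the excess worst-case loss of a doubly robust policy learner against never-treat, always-treat, and oracle benchmarks. We prove these bounds with one argument that uses a single concentration inequality and replaces the oracle case analysis by a sorting identity. The coefficients of the classification and auxiliary policy regrets fall from $2|s|$ and $4$ to $|s|$ and $1$, where $s$ is a contrast of the returns. We keep the causal assumptions and sample splitting of MA26. Like its proof, we also require bounded nuisance estimates and a comparator in the policy class, and we use the oracle score from that proof, which differs from the one in its printed algorithm. Examples show that the bounds can fail without these qualifications.

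## 1. Introduction

An offer can be accepted or ignored, and in either case the recipient may take the action it was meant to encourage. The return from making the offer depends on both responses, and on what would have happened without it. Data do not determine the joint distribution of these responses. The paper *A Minimax Approach for Optimal Intervention Policy Learning with Two-Stage Outcomes*, which we cite as MA26, therefore learns a policy by minimizing its worst-case loss against a benchmark.

Its main result is a finite-sample bound on the excess of this loss (Theorems 5.1 and 5.2 there, with the companion Theorem B.4). The difficulty is that the oracle objective contains four estimated binary decisions. Two select the identification bounds, and two are auxiliary policies that act on those bounds. MA26 controls their errors on the sample. This takes three concentration steps and a case analysis of the ways the auxiliary policies can be wrong.

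We center the empirical objective at its own mean, so that all four errors become part of a deterministic bias. Each error then has the form $z^+-dz$ with $d\in\{0,1\}$. The oracle score also turns out to sort the two auxiliary policies, and sorting cannot increase their total regret. Our contributions are as follows.

- We give one proof for all three benchmarks and both signs of $s$. It occupies Appendix B, and its only external probabilistic tool is the bounded differences inequality.
- Under the assumptions of MA26, with bounded nuisance estimates, a comparator in the policy class, and the oracle score used in its proof, we obtain its bounds with smaller coefficients and half the failure probability (Theorem 5.2).
- We show that the bounds can fail if the propensity estimate is unrestricted, if the comparator lies outside the class, or if the printed oracle score is used (Section 6).

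## 2. Related Work

Regret bounds for empirical welfare maximization were developed by Kitagawa & Tetenov (2018) and, with doubly robust scores, by Athey & Wager (2021). The closest predecessor of MA26 is Ben-Michael et al. (2024). For a single binary outcome, they introduced the learner based on intermediate classifiers and proved bounds of the same form, separately for constant and oracle benchmarks.

Under partial identification, D'Adamo (2021, Proposition 2) expresses minimax regret through the positive part of the upper bound and the negative part of the lower bound. The oracle case of our Theorem 4.2 is this representation. Zhang et al. (2026) treat ordinal outcomes by smoothing and obtain asymptotic rates under a margin condition. Huang & Jiang (2026) study truncation by death and, in their analysis of policy evaluation, place the error of an estimated indicator in a population remainder.

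Our tools are classical. Separating estimation error from nuisance bias is standard in orthogonal learning (Foster & Syrgkanis, 2023). The product form of the bias belongs to the theory of augmented weighting (Robins et al., 1994), and the identity for classification regret appears in Devroye et al. (1996). Our sorting step is a two-point version of the rearrangement principle of Chernozhukov et al. (2009). Lemma B.1 is the usual Rademacher argument (Wainwright, 2019, Chapter 4) with Kahane's contraction principle (Ledoux & Talagrand, 1991, Chapter 4). What we add is the short route through these tools, in particular the use of sorting for the oracle benchmark.

## 3. Preliminaries

### 3.1. Motivating Example

In the coupon example of MA26, $T$ records an offer, $I$ its collection, and $Y$ a purchase. Consider a customer who, given the offer, buys without collecting the coupon. The offer is valuable if it caused the purchase and useless if the customer would have bought anyway. The data cannot tell these two customers apart.

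### 3.2. Notations and Assumptions

We observe $n$ independent copies of $(X,T,I,Y)$, where $T,I,Y$ are binary, $I=I(T)$, and $Y=Y(T)$. Write $e(x)=\Pr(T=1\mid X=x)$ and $z^+=\max(z,0)$.

**Assumption 3.1.** The potential outcomes are jointly independent of $T$ given $X$, and $\eta<e(x)<1-\eta$ for some $\eta>0$.

**Assumption 3.2.** $I(0)=0$ and $Y(1)\ge Y(0)$.

There are then six strata.

| Stratum $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $(I(1),Y(0),Y(1))$ | 000 | 001 | 011 | 100 | 101 | 111 |

Stratum $j$ has conditional probability $e_j(x)$ and a known return $r_j$ from treatment. Put
$$\mu_{ab|1}(x)=\Pr(I=a,Y=b\mid T=1,X=x),\qquad \mu_{1|0}(x)=\Pr(Y=1\mid T=0,X=x).$$
Let $\mu=(\mu_k)_{k\in J}$ with $J=\{00|1,\ 01|1,\ 10|1,\ 1|0\}$. As in the proof in MA26, the remaining probability $\mu_{11|1}$ is always computed, and estimated, as one minus the other three in its arm.

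### 3.3. Policy Evaluation

A policy is a map $\pi:\mathcal X\to\{0,1\}$. Its value is $V(\pi)=E[\pi(X)g(X)]$, where $g=\sum_j r_je_j$. Appendix A shows that
$$g=c(\mu)+s\,e_2,\qquad s=r_2-r_3-r_5+r_6, \tag{1}$$
where, for $m\in\mathbb R^J$,
$$c(m)=r_5+(r_1-r_5)m_{00|1}+(r_3-r_6)m_{01|1}+(r_4-r_5)m_{10|1}+(r_6-r_5)m_{1|0}.$$

## 4. The Minimax Approach

### 4.1. Partial Identification

Set $z_l=\mu_{01|1}-\mu_{1|0}$ and $z_u=\mu_{1|0}-\mu_{11|1}$.

**Lemma 4.1 (MA26).** Under Assumptions 3.1 and 3.2, the values of $e_2(x)$ compatible with the data form the interval $[L(x),U(x)]$, where $L=z_l^+$ and $U=\mu_{01|1}-z_u^+$.

Thus $g$ ranges over an interval $[g_0,g_1]$. Its endpoints are $c(\mu)+sL$ and $c(\mu)+sU$, in this order if $s\ge0$ and in the reverse order otherwise.

### 4.2. The Minimax Policy for Each Benchmark

We regard a benchmark $\psi$ as a rule applied to the conditional return:
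$$\pi^0[g]=0,\qquad \pi^1[g]=1,\qquad \pi^o[g]=\mathbb 1\{g\ge0\}.$$
The worst-case loss of $\pi$ is
$$R_{\sup}(\pi,\psi)=\sup_{g_0\le g\le g_1}E\big[(\psi[g]-\pi)g\big].$$

**Theorem 4.2.** Under Assumptions 3.1 and 3.2, $R_{\sup}(\pi,\psi)=C_\psi-E[\pi q_\psi]$, where $C_\psi$ does not depend on $\pi$ and
$$q_{\pi^0}=g_0,\qquad q_{\pi^1}=g_1,\qquad q_{\pi^o}=g_1^++g_0-g_0^+.$$

In particular, $\pi^*_\psi=\mathbb 1\{q_\psi\ge0\}$ minimizes the worst-case loss over all policies.

## 5. Policy Learning from Data

### 5.1. Estimation of Conditional Probabilities

The learner uses estimates $\hat e$ and $\hat\mu_k$, together with four binary functions of $x$. The classifiers $\hat\delta_l,\hat\delta_u$ estimate $\delta_l=\mathbb 1\{z_l\ge0\}$ and $\delta_u=\mathbb 1\{z_u\ge0\}$. The auxiliary policies $\hat\pi_0,\hat\pi_1$ estimate $\pi^*_{\pi^0}$ and $\pi^*_{\pi^1}$.

**Assumption 5.1.** These functions are fitted on an independent sample, with $0\le\hat\mu_k\le1$ and $\eta\le\hat e\le1-\eta$.

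We condition on that sample throughout. Let $\gamma_1=T/e(X)$ and $\gamma_0=(1-T)/(1-e(X))$, and define $\hat\gamma_1,\hat\gamma_0$ using $\hat e$. For $k\in J$, let $\tau(k)$ be the arm after the bar. Put $W_{ab|1}=\mathbb 1\{I=a,Y=b\}$ and $W_{1|0}=Y$. The principal doubly robust (P-DR) estimates form the vector $M$ with entries
$$M_k=\hat\mu_k(X)+\hat\gamma_{\tau(k)}\{W_k-\hat\mu_k(X)\}.$$

### 5.2. Learning the Optimal Policy

Substituting the classifiers into the two endpoints gives
$$c(m)+s\,\hat\delta_l(x)(m_{01|1}-m_{1|0}),\qquad c(m)+s\{m_{01|1}-\hat\delta_u(x)(m_{1|0}-m_{11|1})\}, \tag{2}$$
where $m_{11|1}=1-m_{00|1}-m_{01|1}-m_{10|1}$. Call these $G_0(x,m)$ and $G_1(x,m)$, in this order if $s\ge0$ and in the reverse order otherwise. Define
$$F=\alpha G_1+(1-\beta)G_0,\qquad
(\alpha,\beta)=\begin{cases}(w,w),&\psi=\pi^w,\ w\in\{0,1\},\\ \big(\max(\hat\pi_0,\hat\pi_1),\ \min(\hat\pi_0,\hat\pi_1)\big),&\psi=\pi^o.\end{cases} \tag{3}$$
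For the oracle, checking the coefficients of $G_0$ and $G_1$ shows that
$$F=\hat\pi_0G_1+(1-\hat\pi_1)G_0+(1-\hat\pi_0)\hat\pi_1(G_0+G_1).$$
This is the score analyzed in the proof of Lemma F.3 of MA26.

Given a fixed policy class $\Pi$, the learned policy is
$$\hat\pi\in\arg\max_{\pi\in\Pi}\frac1n\sum_{i=1}^n\pi(X_i)\Gamma_i,\qquad \Gamma=F(X,M). \tag{4}$$
As in the theorems of MA26, there is no budget constraint. We assume that the suprema over $\Pi$ and the chosen maximizer are measurable.

### 5.3. Excess Worst-case Expected Value Loss

With independent uniform signs $\varepsilon_i$, define
$$\mathcal R_n(\Pi)=E\sup_{\pi\in\Pi}\Big|\frac1n\sum_i\varepsilon_i\pi(X_i)\Big|,\qquad
D=\sum_{k\in J}\|\hat\gamma_{\tau(k)}-\gamma_{\tau(k)}\|_2\,\|\hat\mu_k-\mu_k\|_2.$$
The regrets of the four binary functions are
$$R_v=E\big[|z_v|\,\mathbb 1\{\hat\delta_v\ne\delta_v\}\big]\quad(v=l,u),\qquad
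\Delta_w=R_{\sup}(\hat\pi_w,\pi^w)-R_{\sup}(\pi^*_{\pi^w},\pi^w)\quad(w=0,1).$$

**Theorem 5.2.** Suppose Assumptions 3.1, 3.2, and 5.1 hold, and let $\hat\pi$ be given by (3) and (4). Put $K=12\max_j|r_j|$. For each benchmark $\psi$, each fixed $\pi'\in\Pi$, and each $t\ge0$, with probability at least $1-e^{-t^2/2}$,
$$R_{\sup}(\hat\pi,\psi)-R_{\sup}(\pi',\psi)\le K\left\{\frac{4+\eta}{\eta}\Big(2\mathcal R_n(\Pi)+\frac t{\sqrt n}\Big)+D\right\}+\mathcal E_\psi,$$
where
$$\mathcal E_\psi=\begin{cases}
|s|R_l,&\psi=\pi^0,\ s\ge0,\ \text{ or }\ \psi=\pi^1,\ s<0,\\
|s|R_u,&\psi=\pi^1,\ s\ge0,\ \text{ or }\ \psi=\pi^0,\ s<0,\\
|s|(R_l+R_u)+\Delta_0+\Delta_1,&\psi=\pi^o.
\end{cases}$$

When $\pi^*_\psi\in\Pi$, take $\pi'=\pi^*_\psi$. The three cases then imply Theorems 5.1, B.4, and 5.2 of MA26, respectively, with $K$ as their return-dependent constant. Their bounds have the same form and differ only as follows.

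| | MA26 | Theorem 5.2 |
|---|---|---|
| Overlap factor | $(12+\eta)/\eta$ | $(4+\eta)/\eta$ |
| Coefficient of $R_l$, $R_u$ | $2\lvert s\rvert$ | $\lvert s\rvert$ |
| Coefficient of $\Delta_0+\Delta_1$ | $4$ | $1$ |
| Additional deviation term | $\lvert s\rvert t/\sqrt n$ | none |
| Failure probability | $2e^{-t^2/2}$ | $e^{-t^2/2}$ |

## 6. Examples

Our reading of the theorems of MA26 has three qualifications, each taken from its proofs. The proof of its Lemma F.1 uses $\pi^*_\psi\in\Pi$ when it compares empirical objectives. The same proof uses the range restrictions of Assumption 5.1 when it bounds the P-DR error by $3/\eta$. Finally, its Appendix B.1 and Algorithm B.2 count $c$ once everywhere, whereas its proof and (3) count $c$ twice where $\hat\pi_0\ne\hat\pi_1$. One population shows that these qualifications cannot simply be omitted.

Let $X$ be constant, $e=1/2$, $\eta=1/4$, $I(0)=0$, and $Y(1)=1$. Let $I(1)$ and $Y(0)$ be independent fair coins. Take $r_2=2$ and $r_j=-1$ for $j\neq2$. Then
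$$s=3,\qquad c\equiv-1,\qquad [L,U]=[0,\tfrac12],\qquad [g_0,g_1]=[-1,\tfrac12].$$
Use the true $\mu$, classifiers, and auxiliary policies, and let $t=3$. For any class of constant policies and any $\hat e$, the bounds of MA26 are $O(n^{-1/2})$, with failure probability below $0.03$.

**Comparator outside the class.** If $\Pi=\{\pi^1\}$ and $\psi=\pi^0$, the excess over $\pi^*_\psi$ is always $1$.

**Unrestricted propensity estimate.** Take $\Pi=\{\pi^0,\pi^1\}$, $\psi=\pi^0$, and $\hat e=1/(4n)$. The sum $\sum_iT_i(W_{01|1,i}-\frac12)$ is at least $\frac12$ with probability tending to $\frac12$. On that event $\sum_i\Gamma_i\ge6n-4n>0$, so the learner treats and its excess is $1$.

**Printed oracle score.** Take $\Pi=\{\pi^0,\pi^1\}$, $\psi=\pi^o$, and $\hat e=e$. The printed score has mean $s(L+U)+c=\frac12$, although $q_{\pi^o}=-\frac12$. By the law of large numbers, the printed algorithm treats with probability tending to one, and its excess is then $\frac12$.

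Remark B.3 gives a valid bound for the printed score.

## 7. Conclusion

The excess worst-case loss of the learner (4) is at most one empirical fluctuation plus one deterministic bias. Under Assumptions 3.1, 3.2, and 5.1, and for comparators in the policy class, this gives the bounds of MA26 with smaller coefficients. The rates are unchanged, and the argument relies on an independent sample for the nuisance estimates.

## A. Proofs in Section 3 and Section 4

**Proof of (1) and Lemma 4.1.** By ignorability, the observed distribution imposes exactly the equations
$$e_1=\mu_{00|1},\quad e_4=\mu_{10|1},\quad e_2+e_3=\mu_{01|1},\quad e_5+e_6=\mu_{11|1},\quad e_3+e_6=\mu_{1|0}.$$
Hence $e_3=\mu_{01|1}-e_2$, $e_5=\mu_{01|1}-z_u-e_2$, and $e_6=e_2-z_l$. Substitution into $\sum_jr_je_j$ gives (1). The six numbers sum to one, and they are nonnegative exactly when $L\le e_2\le U$. ∎

**Proof of Theorem 4.2.** For each benchmark, $g\mapsto\psi[g]g$ is nondecreasing and $g\mapsto(\psi[g]-1)g$ is nonincreasing. The loss is therefore maximized by $g=g_1$ where $\pi=0$ and by $g=g_0$ where $\pi=1$. This gives
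$$R_{\sup}(\pi,\psi)=E\big[\psi[g_1]g_1\big]-E\Big[\pi\big\{\psi[g_1]g_1+(1-\psi[g_0])g_0\big\}\Big].$$
The expression in braces is $q_\psi$. ∎

## B. Proofs in Section 5.3

### B.1. Notation

Write $P_n$ for the sample average and $P$ for expectation over a fresh observation. Put $q=q_\psi$, $\bar q(X)=E[\Gamma\mid X]$, and
$$S=\sup_{\pi\in\Pi}(P_n-P)\big[(\pi-\pi')\Gamma\big].$$
For $d\in\{0,1\}$ and $z\in\mathbb R$, let
$$\rho(d,z)=z^+-dz=|z|\,\mathbb 1\big\{d\ne\mathbb 1\{z\ge0\}\big\}\ge0.$$
Then $R_v=E\rho(\hat\delta_v,z_v)$ by definition, and $\Delta_w=E\rho(\hat\pi_w,g_w)$ by Theorem 4.2.

The function $F(x,\cdot)$ is affine, and its intercept and four slopes are at most $K$ in absolute value. Indeed, with $r=\max_j|r_j|$, the coefficients of $c$ are at most $2r$ in absolute value and $|s|\le4r$. The functions multiplying $s$ in (2) have coefficients in $\{0,\pm1\}$. Each $G_w$ therefore contributes at most $6r$.

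Moreover, $M_k$ equals either $\hat\mu_k$ or $\hat\gamma W_k-(\hat\gamma-1)\hat\mu_k$ with $1\le\hat\gamma\le1/\eta$. Hence $|M_k|\le1/\eta$ and
$$|\Gamma|\le B:=K(4+\eta)/\eta.$$
If $K=0$, every term of the theorem vanishes, so we assume $K>0$.

### B.2. Proof of Theorem 5.2

By (4), $P_n[(\hat\pi-\pi')\Gamma]\ge0$. Adding this quantity to the excess loss given by Theorem 4.2, we obtain
$$\begin{aligned}
R_{\sup}(\hat\pi,\psi)-R_{\sup}(\pi',\psi)
&\le P_n[(\hat\pi-\pi')\Gamma]-P[(\hat\pi-\pi')q]\\
&=(P_n-P)[(\hat\pi-\pi')\Gamma]+P[(\hat\pi-\pi')(\bar q-q)]\\
&\le S+\|\bar q-q\|_1 .
\end{aligned}$$
The next two lemmas bound these two terms. ∎

**Lemma B.1.** With probability at least $1-e^{-t^2/2}$, $S\le B\{2\mathcal R_n(\Pi)+t/\sqrt n\}$.

*Proof.* We use the bounded differences inequality (McDiarmid, 1989): if a function $f$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(f>Ef+u)\le\exp\{-2u^2/(nb^2)\}$ for $u\ge0$. For $S$ we can take $b=2B/n$. Thus $S\le ES+Bt/\sqrt n$ with the stated probability.

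It remains to bound $ES$. The term containing $\pi'$ has mean zero. Let $(\tilde X_i,\tilde\Gamma_i)$ be an independent copy of the sample. By Jensen's inequality and the exchangeability of each pair,
$$ES\le E\sup_\pi\frac1n\sum_i\varepsilon_i\{\pi(X_i)\Gamma_i-\pi(\tilde X_i)\tilde\Gamma_i\}\le2E\,\phi(\Gamma_1,\dots,\Gamma_n),$$
where $\phi(y)=E_\varepsilon\sup_\pi|n^{-1}\sum_i\varepsilon_iy_i\pi(X_i)|$. Given the data, $\phi$ is convex, so its maximum on $[-B,B]^n$ occurs at a vertex. By symmetry of the signs, its value at every vertex is $B\phi(1,\dots,1)$. Hence $ES\le2B\mathcal R_n(\Pi)$. ∎

**Lemma B.2.** $\|\bar q-q\|_1\le KD+\mathcal E_\psi$.

*Proof.* We pass from $\bar q$ to $q$ by correcting the probabilities, then the classifiers, then the auxiliary policies.

*Probabilities.* The weight $\hat\gamma_{\tau(k)}$ vanishes outside arm $\tau(k)$, and $E[\gamma_{\tau(k)}\mid X]=1$. Therefore
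$$E[M_k\mid X]-\mu_k=E[\hat\gamma_{\tau(k)}-\gamma_{\tau(k)}\mid X]\,(\mu_k-\hat\mu_k).$$
Since $F(x,\cdot)$ is affine with slopes bounded by $K$, the Cauchy–Schwarz inequality gives $\|\bar q-F(\cdot,\mu)\|_1\le KD$.

*Classifiers.* At $m=\mu$, the two expressions in (2) differ from $c(\mu)+sL$ and $c(\mu)+sU$ by $-s\rho(\hat\delta_l,z_l)$ and $s\rho(\hat\delta_u,z_u)$, respectively. Replacing $F(\cdot,\mu)$ by
$$\tilde q=\alpha g_1+(1-\beta)g_0$$
therefore costs at most $|s|R_l$ in $L^1$ if the first expression is used, plus $|s|R_u$ if the second is used. For a constant benchmark, only one expression is used and $\tilde q=q$, which proves the lemma in that case.

*Auxiliary policies.* For the oracle, $q-\tilde q=\rho(\alpha,g_1)-\rho(\beta,g_0)$. Because $\alpha+\beta=\hat\pi_0+\hat\pi_1$,
$$|q-\tilde q|\le\rho(\alpha,g_1)+\rho(\beta,g_0)=\rho(\hat\pi_1,g_1)+\rho(\hat\pi_0,g_0)-(\alpha-\hat\pi_1)(g_1-g_0).$$
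The last product is nonnegative, since $\alpha\ge\hat\pi_1$ and $g_1\ge g_0$. Taking expectations gives $\|q-\tilde q\|_1\le\Delta_0+\Delta_1$. The triangle inequality completes the proof. ∎

**Remark B.3.** The oracle score printed in Algorithm B.2 of MA26 equals
$$F-(\alpha-\beta)c(m)+\mathbb 1\{s<0\}\,s\,\hat\pi_0\,m_{01|1}.$$
It is affine in $m$, with coefficients at most $14\max_j|r_j|$ in absolute value. The same proof therefore gives Theorem 5.2 for that score, with this value of $K$ and the additional term
$$E\big[|c(\mu)|\,\mathbb 1\{\hat\pi_0\ne\hat\pi_1\}\big]+\mathbb 1\{s<0\}\,|s|\,E[\hat\pi_0\,\mu_{01|1}].$$
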